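# Sharp Sample Thresholds for Decodable and Exactly Sample Invariant Encoders of Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-Dimensional Function Encoding (HDFE) turns samples of a Lipschitz function into a vector that stops depending on the sampling as the sample size tends to infinity. We determine how far any encoder can improve this guarantee with finitely many samples. We consider 1-Lipschitz functions on $[0,1]^m$ and noiseless independent samples from unknown densities with values in $[1-\eta,1+\eta]$, for fixed $m$ and $0<\eta<1$. Two runs share a random seed. With probability 0.99, they must return the same vector, which must decode to $L_2$ accuracy $\epsilon$.

If the runs use the same density, this takes $\Theta(\epsilon^{-2m(m+1)/(m+2)})$ samples. If the densities may differ, it takes $\epsilon^{-m(m+2)/2+o(1)}$. If they may also depend on the seed, it takes $\epsilon^{-m(m+1)+o(1)}$. For distance-preserving encoders with at least $\epsilon^{-1.01m}$ samples, we also find the optimal distance between the two encodings, up to subpolynomial factors. It follows a power law until the threshold and then drops to zero.

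## 1 Introduction

A learning system sees a function only through samples, and two sensors rarely sample it in the same way. Yuan et al. (2024) therefore ask four things of a function encoder: invariance to the sample distribution, invariance to the sample size, a fixed output length, and decodability. They also ask that distances be preserved. Their encoder, HDFE, outputs the normalized center of the smallest ball containing random features of the samples. Their invariance theorem says that this vector has a limit that does not depend on the sampling density.

The strongest improvement of that theorem would reach the limit after finitely many samples. Two scans of one function would then give identical inputs to every downstream network. The requirement comes in three strengths. (1) *Resampling*: both runs use the same unknown density. (2) *Shift*: the runs may use different densities. (3) *Seed-aware shift*: the densities may be chosen after the encoder's random parameters are fixed. The last follows the order of quantifiers in HDFE's theorem.

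Existing theory does not give the cost of these requirements. Numerical integration provides rates for estimating prescribed averages, but an encoder may choose what it estimates, and may round the answer. Replicable learning studies exact agreement for two samples from one distribution. Its lower bounds for mean estimation rely on noise, which our samples do not have.

We solve all three cases for Lipschitz functions on a cube of fixed dimension, with densities in $[1-\eta,1+\eta]$ and confidence 0.99:

- We find the number of samples needed for exact invariance. The bounds match up to constants under resampling, and in the exponent under both kinds of shift. The lower bounds cover encoders of any length, trained or not.
- We separate the two kinds of sample invariance. Let $k=\epsilon^{-m}$ be the number of resolution cells. Exact size invariance costs $o(k^2)$ samples in every dimension. Exact distribution invariance costs $k^{1+m/2+o(1)}$, even for densities within one percent of uniform.
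- We prove that the improvement is all or nothing. Between $k^{1.01}$ samples and the threshold, no distance-preserving encoder has a better error exponent than unrounded local averages.

## 2 Problem Definition and Methodology

Fix $m\ge1$ and $\eta\in(0,1)$. Give $X=[0,1]^m$ the maximum norm. Let $\mathcal F$ be the 1-Lipschitz functions $X\to[-1,1]$, and let $\mathcal P$ be the densities on $X$ with values in $[1-\eta,1+\eta]$. We write $S\sim(f,p)$ for $n$ pairs $(x_i,f(x_i))$ with independent $x_i\sim p$.

Throughout, $\epsilon$ is sufficiently small and $k=\epsilon^{-m}$. Positive constants $c,C$ depend only on $m,\eta$ and may change between occurrences.

An *encoder* has a random seed $\omega$, a measurable map $\mathbf F_\omega$ from $(X\times\mathbb R)^n$ to a separable Hilbert space, and a measurable decoder $D_\omega$ into $L_2(X)$. We require

$$\|D_\omega(u)-D_\omega(v)\|_2\le\|u-v\|+\epsilon\quad\text{for all codes }u,v. \tag{1}$$

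This is one half of distance preservation. It stops an encoder from appearing invariant by shrinking its codes. It holds automatically if the reconstruction itself is used as the code, so it places no restriction on exact invariance.

**Definition 1 (Finite-Sample Invariance).** Fix $\tau\ge0$ and draw independent $S\sim(f,p)$ and $S'\sim(f,q)$. Let $s_\omega(f,p,q)$ be the probability that

$$\|\mathbf F_\omega(S)-\mathbf F_\omega(S')\|\le\tau$$

and both codes decode to within $\epsilon$ of $f$ in $L_2$. The encoder has *invariance error* $\tau$ at level $j$ if $\mathbb E_\omega s_\omega(f,p,q)\ge0.99$ for every $f\in\mathcal F$ and:

1. at level 1, for all $p=q\in\mathcal P$;
2. at level 2, for all $p,q\in\mathcal P$;
3. at level 3, for all $p,q\in\mathcal P$ depending measurably on $\omega$.

Let $\tau_j(n)$ be the infimum of the achievable errors. An encoder with error $0$ is *exactly invariant*.

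An encoder that reads only its first $n$ samples keeps its guarantee for any two sample sizes of at least $n$. Thus level 1 expresses size invariance, and levels 2 and 3 add distribution invariance.

Sections 2.1 and 2.2 construct the encoders. Section 2.3 constructs the hard functions, and Section 2.4 states the theorems. Appendix A lists the notation.

### 2.1 Encoding by Cell Averages

**Encoding and decoding.** Split $X$ into $N=\lceil4/\epsilon\rceil^m$ equal cubic cells. Let $\bar f\in\mathbb R^N$ list the averages of $f$ on these cells. From an estimate $u$ of $\bar f$, form the code $u/\sqrt N$, and decode it as the step function with values $u$. This decoder is a linear isometry. Its uniform error is at most $\epsilon$ whenever $\|u-\bar f\|_\infty\le3\epsilon/4$.

**One density.** A bias shared by the two runs does no harm to invariance, so it is enough to control variance. Write $|\cdot|$ for the Euclidean norm and put

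$$r(n)=\sqrt k\;n^{-1/2-1/m}.$$

**Lemma 1.** Let $n\ge k^{1.01}$, and let $T(S)$ list the cell averages of the nearest-neighbor interpolant. Uniformly in $f\in\mathcal F$ and $p\in\mathcal P$, we have $\|T(S)-\bar f\|_\infty\le\epsilon/4$ with probability $1-o(1)$. For independent $S,S'\sim(f,p)$,
$$\mathbb E|T(S)-T(S')|^2\le Ck\,r(n)^2.$$

**Two densities.** Now the bias matters. We reduce it by using the rare groups of samples that fall unusually close together.

**Lemma 2.** For $n\ge k^{1.01}$ there is a deterministic estimator $T$ such that, uniformly in $f\in\mathcal F$ and $p\in\mathcal P$, with probability $1-o(1)$,
$$\|T(S)-\bar f\|_\infty\le\delta_+:=n^{-1/m}e^{-c\sqrt{\log n}}.$$

### 2.2 Rounding for Exact Invariance

The seed is used to round nearby estimates to the same vector. Part (a) below is due to Kindler et al. (2008), and part (b) is the usual randomly shifted grid.

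**Lemma 3.** There are random maps $R_a,R_b:[-1,1]^N\to\mathbb R^N$, each moving every coordinate by at most $\epsilon/2$, such that for all $u,u'$ and $\delta>0$:

(a) $\Pr[R_a(u)\ne R_a(u')]\le2\pi|u-u'|/\epsilon$.

(b) With probability at least $1-2N\delta/\epsilon$, the map $R_b$ is constant on $\{v:\|v-u\|_\infty\le\delta\}$.

### 2.3 Hard Functions

**Coarse part.** Split $X$ into $b=K^m$ equal cubes with centers $o_j$, where $K=\lfloor c_0/\epsilon\rfloor$. For $\theta\in[0,1]^b$, set

$$g_\theta(x)=\frac1{2m}\sum_{j=1}^b\theta_j\Big(\frac1{2K}-\|x-o_j\|_\infty\Big)_+ .$$

This function is $1/(2m)$-Lipschitz, and $\|g_\theta-g_{\theta'}\|_\infty\le\|\theta-\theta'\|_\infty/K$.

Call $\theta,\theta'$ *far* if $|\theta-\theta'|^2\ge b/24$. The norm $\|g_\theta-g_{\theta'}\|_2$ is a constant multiple of $|\theta-\theta'|/(K\sqrt b)$. We can therefore fix $c_0=c_0(m)$ so that far parameters satisfy $\|g_\theta-g_{\theta'}\|_2\ge8\epsilon$. Note that $b\asymp k$.

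**Fine part.** Noiseless samples of $g_\theta$ would reveal $\theta$ exactly. To prevent this, take a grid of spacing $h\le\epsilon$ and give each node $v$ the value

$$a_v=g_\theta(v)+\xi_v,$$

with independent random $\xi_v$. Let $f_a$ be the multilinear interpolant.

Call $a$ *regular* if all $|\xi_v|\le h/(4m)$. Values at adjacent nodes then differ by at most $h/m$, so $f_a\in\mathcal F$. Also $\|f_a-g_\theta\|_\infty\le h$.

### 2.4 Optimal Sample Invariance

Define

$$n_1=\epsilon^{-2m(m+1)/(m+2)},\qquad n_2=\epsilon^{-m(m+2)/2},\qquad n_3=\epsilon^{-m(m+1)}.$$

**Theorem 1 (Sample Size Invariance).** If $k^{1.01}\le n\le c\,n_1$, then
$$c\,r(n)\le\tau_1(n)\le C\,r(n).$$
If $n\ge Cn_1$, there is an exactly invariant encoder at level 1.

Just before the threshold, the optimal error has order $\epsilon/\sqrt k$. A constant factor more samples removes it entirely.

**Theorem 2 (Sample Distribution Invariance).** Let $j\in\{2,3\}$. If $k^{1.01}\le n\le n_je^{-C\sqrt{\log(1/\epsilon)}}$, then
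$$n^{-1/m}e^{-C\sqrt{\log n}}\le\tau_j(n)\le n^{-1/m}e^{-c\sqrt{\log n}}.$$
If $n\ge n_je^{-c\sqrt{\log(1/\epsilon)}}$, there is an exactly invariant encoder at level $j$.

The encoders attaining these bounds have length $O(k)$ and need no training. Their decoders are isometries and are accurate in the uniform norm. Appendix B proves the upper bounds.

**Why no encoder does better.** A sample touches few nodes of the fine grid, so an invariant code must depend mostly on $\theta$. By correlating the density with the fine part, we can make samples generated from $\theta$ look like samples generated from a nearby $\theta'$. Nearby parameters must then receive nearby codes, while far parameters must not. A random walk on the parameters turns this conflict into the bounds at levels 1 and 2. A volume argument handles level 3. Appendix C gives the proofs.

## 3 Consequences

**The cost of exact invariance.** Extra samples can be discarded, so the theorems locate the least sample size that permits exact invariance.

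| Requirement | Least sample size | Exponent of $1/\epsilon$ for $m=1,2,3$ |
|---|---|---|
| Resampling | $\Theta(n_1)$ | $4/3,\ 3,\ 24/5$ |
| Shift | $n_2\,e^{-\Theta(\sqrt{\log(1/\epsilon)})}$ | $3/2,\ 4,\ 15/2$ |
| Seed-aware shift | $n_3\,e^{-\Theta(\sqrt{\log(1/\epsilon)})}$ | $2,\ 6,\ 12$ |

The first exponent grows linearly in the dimension. The other two grow quadratically, however small the fixed $\eta>0$ is.

**The bounds cover every variant of HDFE.** Take its random matrices as the seed and its reconstruction as the code. Then (1) holds. No choice of features, weights, length or decoder can give $\epsilon$-accurate reconstructions with invariance error below $\tau_j(n)$.

**The seed is necessary at level 2.** Without one, the lower bound of Theorem 2 persists for every $n\ge k^{1.01}$, so the error never drops to zero (Appendix C.5).

## 4 Related Work

### 4.1 Encoding and Integration

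**Function encoders.** HDFE builds on the vector function architecture of Frady et al. (2021). Its invariance theorem is asymptotic and concerns one construction. We optimize over all encoders at finite sample sizes.

**Numerical integration.** The rates $n^{-1/m}$ and $n^{-1/2-1/m}$ are the classical deterministic and randomized rates for Lipschitz integrands (see Novak, 1988). Leluc et al. (2025) attain the second with nearest neighbors, and Lemma 1 is a variance estimate of the same kind. Lemma 2 follows the idea of higher-order bias correction (Robins et al., 2008). Our theorems determine how long such rates constrain an encoder that is free to choose and round its target.

**Unknown densities.** Robins et al. (2009) prove lower bounds by perturbing a density and a regression function together. Raskhodnikova et al. (2009) make sparse samples indistinguishable by using proportional moments. Lemma 6 adapts these ideas to noiseless samples of a continuous function.

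### 4.2 Replicability

**Exact agreement.** Level 1 with $\tau=0$ is replicability in the sense of Impagliazzo et al. (2022). The closest results we know are those of Hopkins et al. (2024) and Larsen et al. (2026). The former relate replicable mean estimation to isoperimetric tilings. The latter use a random walk to prove a lower bound close to $(\log|H|)^{3/2}$ for realizable learning of a finite class $H$. Both concern exact agreement under one distribution. To our knowledge, the three thresholds above and the lower bounds for approximate agreement up to them are new.

**Proof tools.** Lemma 4 is a form of the variance drop inequality (Madiman and Barron, 2007). The spectral step in Lemma 5 is familiar from small-set expansion (Oveis Gharan and Trevisan, 2012). Appendix C.5 combines ball growing (Leighton and Rao, 1999) with the Brunn–Minkowski inequality, which Vander Woude et al. (2023) applied to rounding.

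## 5 Conclusion

For Lipschitz functions and densities in $[1-\eta,1+\eta]$, asymptotic sample invariance can be improved to exact invariance with probability 0.99. We found the optimal sample exponents, and showed that a change of distribution makes them quadratic in the dimension.

Our results fix the dimension and the confidence, and they do not cover implicit objects. The constants in the $\sqrt{\log n}$ terms are not matched. We also make no claim that the rounding $R_a$ is computationally efficient.

## References

- Frady, Kleyko, Kymn, Olshausen, Sommer. Computing on functions using randomized vector representations. arXiv, 2021.
- Hopkins, Impagliazzo, Kane, Liu, Ye. Replicability in high dimensional statistics. FOCS, 2024.
- Impagliazzo, Lei, Pitassi, Sorrell. Reproducibility in learning. STOC, 2022.
- Kindler, O'Donnell, Rao, Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.
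- Larsen, Mathiasen, Pabbaraju, Svendsen. The sample complexity of replicable realizable PAC learning. arXiv:2602.19552, 2026.
- Leighton, Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. JACM, 1999.
- Leluc, Portier, Segers, Zhuman. Speeding up Monte Carlo integration: control neighbors for optimal convergence. Bernoulli, 2025.
- Madiman, Barron. Generalized entropy power inequalities and monotonicity properties of information. IEEE Trans. Inf. Theory, 2007.
- Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
- Oveis Gharan, Trevisan. Approximating the expansion profile and almost optimal local graph clustering. FOCS, 2012.
- Raskhodnikova, Ron, Shpilka, Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. SIAM J. Comput., 2009.
- Robins, Li, Tchetgen, van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections, 2008.
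- Robins, Tchetgen Tchetgen, Li, van der Vaart. Semiparametric minimax rates. Electron. J. Stat., 2009.
- Vander Woude, Dixon, Pavan, Radcliffe, Vinodchandran. Geometry of rounding: neighborhood bounds and a near-optimal trade-off for a fundamental partition problem. arXiv, 2023.
- Yuan, Huang, Fermüller, Aloimonos. Decodable and sample invariant continuous object encoder. ICLR, 2024. arXiv:2311.00187.

# Appendix

## A Notation Table

| Symbol | Meaning |
|---|---|
| $\epsilon,\ \tau$ | decoding accuracy and invariance error |
| $k,\ N,\ b$ | $\epsilon^{-m}$, code length and number of bumps, all of the same order |
| $\bar f,\ T$ | cell averages and their estimate |
| $g_\theta,\ f_a$ | coarse function and its random perturbation |
| $Z_\omega(\theta)$ | mean kernel feature of the code, defined in C.1 |

We assume $n\ge k^{1.01}$ throughout the appendices. All $o(1)$ terms tend to zero as $\epsilon\to0$, uniformly in the other variables for fixed $m,\eta$.

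## B Proof of the Upper Bounds

### B.1 One Density

*Proof of Lemma 1.* Break nearest-neighbor ties lexicographically. Every cell contains a sample except with probability at most $Ne^{-(1-\eta)n/N}=o(1)$. In that case the interpolant $\hat f$ is uniformly within $\epsilon/4$ of $f$.

Let $\hat f^-$ omit the last sample, and let $\rho(x)$ be the distance from $x$ to the first $n-1$ sample points. Then
$$|\hat f(x)-\hat f^-(x)|\le2\rho(x)\,\mathbf 1\{\rho(x)\ge\|x-x_n\|_\infty\}.$$
We have $\Pr[\rho(x)\ge t]\le e^{-cnt^m}$. By Cauchy–Schwarz,
$$\mathbb E\big[\rho(x)^2\mathbf 1\{\rho(x)\ge t\}\big]\le Cn^{-2/m}e^{-cnt^m}.$$
Conditionally on $x_n$, Minkowski's inequality gives
$$\big(\mathbb E\|\hat f-\hat f^-\|_1^2\big)^{1/2}\le Cn^{-1/m}\int_Xe^{-cn\|x-x_n\|_\infty^m}\,dx\le Cn^{-1-1/m}.$$
Omitting the sample changes $T$ by at most $N\|\hat f-\hat f^-\|_1$ in Euclidean norm. The Efron–Stein inequality therefore gives
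$$\mathbb E|T-\mathbb ET|^2\le CN^2n^{-1-2/m}\le Ck\,r(n)^2.$$
The expected squared distance between two independent copies is twice the left side. ∎

### B.2 Two Densities

*Proof of Lemma 2.* Use half the samples to form $\tilde f(x)=\min_i\{f(x_i)+\|x-x_i\|_\infty\}$. The residual $\varrho=f-\tilde f$ is 2-Lipschitz. A union bound over cubes of side $C(\log n/n)^{1/m}$ shows that, with probability $1-o(1)$,
$$\|\varrho\|_\infty\le\Delta:=C(\log n/n)^{1/m}.$$
Condition on such a first half. It remains to estimate the average of $\varrho$ on each cell.

Put $d=\lfloor\sqrt{\log n}/30\rfloor$. Split a cell into equal cubes $Q$, of volume $|Q|$ and side $h$, where $\frac12(ne^d)^{-1/m}\le h\le(ne^d)^{-1/m}$. Write $u_Q=|Q|^{-1}\int_Qp$.

Divide the remaining samples into $\lceil16\log n\rceil$ groups. Divide each group into batches $B_0,\dots,B_{d-1}$ of the largest possible common size $n'$. Then $\nu=n'|Q|$ satisfies $24e^{-2d}\le\nu\le1$ for large $n$. Within one group, define for $0\le i<d$
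$$W_{i,Q}=\Big(\frac1{n'}\sum_{x\in B_0\cap Q}\varrho(x)\Big)\prod_{l=1}^i\frac{\#(B_l\cap Q)}{\nu},$$
and set
$$A=N\sum_{i=0}^{d-1}(-1)^i\binom d{i+1}\sum_QW_{i,Q}.$$

*Bias.* Since $\mathbb EW_{i,Q}=u_Q^i\int_Q\varrho p$,
$$\mathbb EA=N\sum_Q|Q|\,\big(1-(1-u_Q)^d\big)\frac{\int_Q\varrho p}{\int_Qp}.$$
This is within $2h+\eta^d\Delta$ of the cell average of $\varrho$.

*Variance.* For $Q\ne Q'$,
$$\mathbb E[W_{i,Q}W_{i,Q'}]=(1-1/n')^{i+1}\,\mathbb EW_{i,Q}\,\mathbb EW_{i,Q'}.$$
These cross terms sum to at most $(\sum_Q\mathbb EW_{i,Q})^2$. Hence $\operatorname{Var}\sum_QW_{i,Q}\le\sum_Q\mathbb EW_{i,Q}^2$.

Each count has second moment at most $2\nu+4\nu^2\le6\nu$, so $\mathbb EW_{i,Q}^2\le\Delta^2|Q|^2(6/\nu)^d$. The cell contains $1/(N|Q|)$ cubes. The standard deviation of $A$ is thus at most
$$2^d\Delta\sqrt{N|Q|}\,(6/\nu)^{d/2}\le\Delta\sqrt{N/n}\;e^{d^2}\le\Delta n^{-1/300}.$$

Take the median of $A$ over the groups. By the Chebyshev and Hoeffding inequalities, it is within $2\Delta n^{-1/300}$ of $\mathbb EA$ except with probability $n^{-2}$. Add the cell average of $\tilde f$ and clip to $[-1,1]$. After a union bound over the cells, the error is at most
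$$2h+\Delta(\eta^d+2n^{-1/300})\le n^{-1/m}e^{-c\sqrt{\log n}}.\qquad∎$$

### B.3 Rounding

*Proof of Lemma 3.* (a) Let $\psi(z)=\prod_j\sqrt{2/\epsilon}\cos(\pi z_j/\epsilon)$ on $[-\epsilon/2,\epsilon/2]^N$, and zero elsewhere. Then $\|\psi\|_2=1$, and its derivative in any unit direction has norm $\pi/\epsilon$. Write $\psi_u=\psi(\cdot-u)$.

The seed is a sequence of independent uniform points $(z,y)$ in a box containing the regions under the graphs of all $\psi_u^2$. Let $R_a(u)$ be the first $z$ with $0<y<\psi_u(z)^2$. Two outputs agree unless the first point in the union of their regions lies in the symmetric difference. This has probability at most
$$\|\psi_u^2-\psi_{u'}^2\|_1\le2\|\psi_u-\psi_{u'}\|_2\le2\pi|u-u'|/\epsilon.$$

(b) Round to a uniformly shifted copy of $\epsilon\mathbb Z^N$. Each coordinate of $u$ is within $\delta$ of a rounding boundary with probability at most $2\delta/\epsilon$. ∎

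*Upper bounds in Theorems 1 and 2.* Without rounding, Lemma 1 and Markov's inequality give $\tau_1\le Cr(n)$. Lemma 2 gives $\tau_2\le\tau_3\le2\delta_+$. With rounding, we obtain exact invariance in these cases:

- at level 1, from Lemmas 1 and 3(a), when $r(n)\le c\epsilon/\sqrt k$;
- at level 2, from Lemmas 2 and 3(a), when $\delta_+\le c\epsilon/\sqrt k$;
- at level 3, from Lemmas 2 and 3(b) at $u=\bar f$, when $\delta_+\le c\epsilon/k$.

In the last case the good event for the seed does not involve the densities, so they may depend on the seed. In every case the vector is within $3\epsilon/4$ of $\bar f$ in each coordinate with probability $1-o(1)$, so it decodes accurately. Solving the three conditions for $n$ gives the stated thresholds. ∎

## C Proof of the Lower Bounds

### C.1 Common Tools

Fix an encoder with invariance error $\tau$. We may assume $\tau>0$, since an exactly invariant encoder also has every positive error.

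The Gaussian kernel is positive definite on Hilbert space. Hence there are unit vectors $\Gamma(u)$ with
$$\langle\Gamma(u),\Gamma(v)\rangle=\exp\big(-\|u-v\|^2/(100\tau^2)\big).$$
This inner product is always positive, and is at least $0.99$ when $\|u-v\|\le\tau$.

Say that a code $u$ *fits* $\theta$ if $\|D_\omega(u)-g_\theta\|_2\le3\epsilon$. By (1),

$$\text{codes that fit far parameters are at distance at least }\epsilon. \tag{2}$$

Each proof below specifies a law $P_\theta$ for the sample. Define
$$V_{\omega,\theta}(S)=\Gamma(\mathbf F_\omega(S))\,\mathbf 1\{\mathbf F_\omega(S)\text{ fits }\theta\},\qquad Z_\omega(\theta)=\mathbb E_{S\sim P_\theta}V_{\omega,\theta}(S).$$
Both have norm at most one. By (2), far parameters satisfy

$$\langle Z_\omega(\theta),Z_\omega(\theta')\rangle\le e^{-\epsilon^2/(100\tau^2)}. \tag{3}$$

A sample *touches* a node if one of its points lies in a grid cube having that node as a vertex.

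**Lemma 4.** Fix $\omega,\theta$. Suppose the sample locations $x$ are independent of $a$ and touch each node with probability at most $\lambda$. Then $Y(a)=\mathbb E[V_{\omega,\theta}(S)\mid a]$ satisfies
$$\mathbb E\|Y(a)-Z_\omega(\theta)\|^2\le\lambda.$$

*Proof.* For fixed $x$, take the orthogonal Hoeffding decomposition $V=\sum_AV_A$ in the independent variables $a_v$. The component $V_A$ vanishes unless every node of $A$ is touched. The corresponding component of $Y$ is $Y_A=\mathbb E_xV_A$. For nonempty $A$, Cauchy–Schwarz gives $\mathbb E\|Y_A\|^2\le\lambda\,\mathbb E\|V_A\|^2$. Sum over these $A$. ∎

The next lemma treats exact and approximate invariance together.

**Lemma 5.** Consider a stationary Markov chain on $[0,1]$ whose stationary law has variance at least $1/12$. Suppose its operator is self-adjoint and positive semidefinite, with norm at most $1-1/J$ on mean-zero functions, for an integer $J\ge1$. Let $\theta^0,\theta^1,\dots$ consist of $b$ independent copies, independent of $\omega$. If
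$$\mathbb E\langle Z_\omega(\theta^0),Z_\omega(\theta^1)\rangle\ge1/e,$$
then $J\ge c\min\{k,\epsilon^2/\tau^2\}$.

*Proof.* The product chain acts as a positive semidefinite contraction on vector-valued functions of $(\omega,\theta)$. The spectral measure of $Z$ lies on $[0,1]$ and has mass at most one. Put the missing mass at zero. Jensen's inequality gives
$$\mathbb E\langle Z_\omega(\theta^0),Z_\omega(\theta^J)\rangle\ge e^{-J}.$$

In each coordinate, the correlation after $J$ steps is at most $(1-1/J)^J\le1/2$. Thus $\mathbb E(\theta_j^0-\theta_j^J)^2\ge1/12$. By Hoeffding's inequality, $\theta^0$ and $\theta^J$ are far except with probability $e^{-b/288}$. Now (3) gives
$$e^{-J}\le e^{-b/288}+e^{-\epsilon^2/(100\tau^2)}.$$
Take logarithms and use $J\ge1$ and $b\asymp k$. ∎

### C.2 Resampling

*Proof of the lower bound in Theorem 1.* Take $1/h=\lceil2(100n)^{1/m}\rceil$ and $w=h/(4m)$. Give each $\xi_v$ the density $w^{-1}\cos^2(\pi t/(2w))$ on $[-w,w]$, so that $a$ is always regular. Let $P_\theta$ be the law obtained by drawing $a$ and then sampling $f_a$ uniformly. Each node is touched with probability at most $n(2h)^m\le0.01$.

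A code that decodes to within $\epsilon$ of $f_a$ fits $\theta$. Applying level 1 invariance to two samples of $f_a$ gives $\mathbb E_\omega\|Y(a)\|^2\ge0.99^2$. By Lemma 4,
$$\mathbb E_\omega\|Z_\omega(\theta)\|^2\ge0.97.$$

Let $\theta^0$ be uniform on $[0,1]^b$. Draw $a$ given $\theta^0$, and draw $\theta^1$ independently from the posterior given $a$. Write $\bar Z_\omega(a)=\mathbb E[Z_\omega(\theta^0)\mid a]$. The kernel is positive, and $S$ is independent of $\theta^0$ given $a$. Therefore
$$0.97\le\mathbb E\langle Z_\omega(\theta^0),V_{\omega,\theta^0}(S)\rangle\le\mathbb E\langle Z_\omega(\theta^0),\Gamma(\mathbf F_\omega(S))\rangle\le\mathbb E\|\bar Z_\omega(a)\|.$$
It follows that
$$\mathbb E\langle Z_\omega(\theta^0),Z_\omega(\theta^1)\rangle=\mathbb E\|\bar Z_\omega(a)\|^2\ge0.97^2.$$

The bumps affect disjoint blocks of nodes, so this chain is a product of $b$ chains. They need not be identical, but the proof of Lemma 5 only uses its hypotheses coordinate by coordinate. Each operator is a conditional expectation composed with its adjoint, and so is positive semidefinite. We now bound its norm.

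A block has at most $Cn/k$ nodes. The density of $\xi_v$ has Fisher information $\pi^2/w^2$, and $|\partial g_\theta(v)/\partial\theta_j|\le1/K$. The Fisher information of block $j$ about $\theta_j$ is therefore at most
$$I=C\epsilon^2n^{1+2/m}/k=C\epsilon^2/r(n)^2.$$
For a bounded function $\phi$ of the block, put $u(t)=\mathbb E[\phi\mid\theta_j=t]$. The block density is continuously differentiable in $t$, with derivative zero wherever it vanishes. Cauchy–Schwarz gives $u'(t)^2\le I\operatorname{Var}(\phi\mid\theta_j=t)$. By the Poincaré inequality,
$$\operatorname{Var}u\le\int_0^1u'(t)^2\,dt\le I\,(\operatorname{Var}\phi-\operatorname{Var}u).$$
Thus the operator has norm at most $I/(I+1)$ on mean-zero functions.

Apply Lemma 5 with $J=\lceil I\rceil+1$. Since $r(n)\le\epsilon$, it gives
$$\epsilon^2/r(n)^2\ge c\min\{k,\epsilon^2/\tau^2\}.$$
The left side equals $k(n/n_1)^{1+2/m}$. When $n/n_1$ is below a small constant, the minimum cannot be $k$. Hence $\tau\ge c\,r(n)$. ∎

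### C.3 Hiding a Change of Function in the Density

For the rest of the appendix, set
$$d=\lceil\sqrt{\log n}\rceil,\qquad1/h=\lceil(ne^{4d})^{1/m}\rceil,\qquad w=\frac h{12m\log n}.$$
Give $\xi_v$ the Laplace density $e^{-|t|/w}/(2w)$. There are at most $n^2$ nodes, and each violates regularity with probability $n^{-3}$. Thus $a$ is regular with probability at least $1-1/n$.

**Densities.** Define $\beta$ by $(1+\beta)^{2^m}=1+\eta$, and let $y_l=1+\beta l/d$ for $0\le l\le d$. Given node weights $t_v\in\{y_0,\dots,y_d\}$, let $\sigma_t(x)$ be the product of the weights at the vertices of the grid cube containing $x$. Then $1\le\sigma_t\le1+\eta$, so
$$p_t=\sigma_t\Big/\int_X\sigma_t\ \in\mathcal P.$$
Let $P_\theta$ be the law of $S\sim(f_a,p_t)$ when the weights are independent, uniform, and independent of $a$. Lemma 4 applies with $\lambda=2n(2h)^m=o(1)$.

**Extrapolation.** Let $\ell_l=\prod_{i\ne l}y_i/(y_i-y_l)$ be the Lagrange coefficients for evaluation at zero. They satisfy

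$$\sum_l\ell_l=1,\qquad\sum_l\ell_ly_l^i=0\quad(1\le i\le d), \tag{4}$$

and
$$1\le M:=\sum_l|\ell_l|\le\sum_l\frac{(2d/\beta)^d}{l!\,(d-l)!}\le(4e/\beta)^d.$$
Put $\delta=w/(4(d+1)M)$. Then

$$n^{-1/m}e^{-C\sqrt{\log n}}\le\delta\le h\le\epsilon. \tag{5}$$

**Lemma 6.** Suppose $\|g_\theta-g_{\theta'}\|_\infty\le\delta$, and draw $a$ using $\theta$. One can draw weights $t'$, depending on $a$, so that the law of $S'\sim(f_a,p_{t'})$ is within $o(1)$ of $P_{\theta'}$ in total variation.

*Proof.* Let $\pi_v,\pi_v'$ be the densities of $a_v$ under $\theta,\theta'$. Independently at each node, give $(a_v,t_v')$ the joint law

$$\mu_v(z,y_l)=\frac{\pi_v'(z)}{d+1}+\big(\pi_v(z)-\pi_v'(z)\big)\ell_l. \tag{6}$$

Laplace densities satisfy
$$|\pi_v/\pi_v'-1|\le e^{\delta/w}-1\le\frac1{2(d+1)M},$$
so $\mu_v\ge0$. By (4), its first marginal is $\pi_v$, as required. The first term of (6) is the node law used in $P_{\theta'}$.

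In both experiments, replace the sample locations by a Poisson process whose intensity is $2n$ times the product of the node weights. It has at least $n$ points except with probability $2/n$. On that event, $n$ randomly chosen points form the original sample. It therefore suffices to compare the two labeled Poisson processes.

Change the node laws one at a time. At node $v$, condition on the values and weights at all other nodes. Given weight $y_l$, the number of points in the cubes around $v$ is Poisson with mean $\Lambda y_l$, where
$$\Lambda\le4n(2h)^m\le2^{m+2}e^{-4d}.$$
Given this number, their locations do not depend on the value or weight at $v$. The process outside those cubes does not depend on them either. So it suffices to compare the laws of the count, together with $a_v$ when the count is positive.

The probability of count zero is unchanged, because $\int(\pi_v-\pi_v')=0$. By (6), the total variation distance is at most
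$$\sum_{j\ge1}\Big|\sum_l\ell_l\,e^{-\Lambda y_l}\frac{(\Lambda y_l)^j}{j!}\Big|.$$
Expand the exponential. There is no constant term, and (4) removes the powers $1,\dots,d$. As $y_l\le2$, what remains is at most
$$M\sum_{i>d}\frac{(4\Lambda)^i}{i!}\le M(4\Lambda)^{d+1}\le e^{Cd-4d^2}\le n^{-3}.$$
Summing over at most $n^2$ nodes proves the lemma. ∎

**Comparing nearby parameters.** For $\theta,\theta'$ as in Lemma 6, draw $(a,t')$ as there, and draw uniform weights $t$ independently. Given these, draw independent $S\sim(f_a,p_t)$ and $S'\sim(f_a,p_{t'})$. The two samples are independent given $a$. Applying Lemma 4 and then Lemma 6, for every fixed $\omega$ we get
$$\begin{aligned}\mathbb E\langle V_{\omega,\theta}(S),V_{\omega,\theta'}(S')\rangle&=\mathbb E\langle Y(a),V_{\omega,\theta'}(S')\rangle\\&=\langle Z_\omega(\theta),\mathbb EV_{\omega,\theta'}(S')\rangle+o(1)\\&=\langle Z_\omega(\theta),Z_\omega(\theta')\rangle+o(1).\end{aligned}$$
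For regular $a$, a code that decodes to within $\epsilon$ of $f_a$ fits both parameters, by (5). Consequently

$$\langle Z_\omega(\theta),Z_\omega(\theta')\rangle\ge0.99\,\mathbb E\big[s_\omega(f_a,p_t,p_{t'})\,\mathbf 1\{a\text{ regular}\}\big]-o(1). \tag{7}$$

Let $L=\lceil1/(K\delta)\rceil$ and $U=L+1\le C\epsilon/\delta$. Define the parameter grid $\mathcal G=\{0,1/L,\dots,1\}^b$. Call two of its points *neighbors* if each coordinate differs by at most $1/L$, so that a point is its own neighbor. Inequality (7) holds for all neighbors.

### C.4 Shift

*Proof of the lower bound in Theorem 2 for $j=2$.* For fixed neighbors, the densities in (7) are independent of the seed. Level 2 invariance gives
$$\mathbb E_\omega\langle Z_\omega(\theta),Z_\omega(\theta')\rangle\ge0.99^2-o(1)\ge0.98.$$

On $\{0,1/L,\dots,1\}$, move one step left or right with probability $1/4$ each. Stay in place otherwise, or if the move is blocked. The stationary law is uniform, with variance $(L+2)/(12L)\ge1/12$. The eigenvalues are $\cos^2(\pi i/(2U))$ for $0\le i<U$, so the spectral gap is at least $U^{-2}$.

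Lemma 5 with $J=U^2$ gives
$$\epsilon/\delta\ge c\min\{\sqrt k,\ \epsilon/\tau\}.$$
Thus $\tau\ge c\delta$ whenever $\delta\ge C\epsilon/\sqrt k$. By (5), this condition holds for $n\le n_2e^{-C\sqrt{\log(1/\epsilon)}}$, and (5) also gives the claimed bound on $\tau$. ∎

### C.5 Seed-Aware Shift

*Proof of the lower bound in Theorem 2 for $j=3$.* In (7), bound $s_\omega$ below by its minimum over the finitely many pairs $t,t'$. The law of $a$ depends on neither $\omega$ nor $\theta'$. Level 3 invariance therefore gives, for every $\theta\in\mathcal G$,
$$\mathbb E_\omega\min_{\theta'\text{ neighbor of }\theta}\langle Z_\omega(\theta),Z_\omega(\theta')\rangle\ge0.98.$$
By Markov's inequality, we can fix a seed for which this minimum is at least $0.9$ on a set $G\subseteq\mathcal G$ with $|G|\ge U^b/2$.

*Representative codes.* For $\theta\in G$, we have $\|Z_\omega(\theta)\|^2\ge0.9$. Hence some code $z(\theta)$ fits $\theta$ and satisfies $\langle\Gamma(z(\theta)),Z_\omega(\theta)\rangle\ge0.9$.

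Vectors of norm at most one with inner product at least $0.9$ are within $\sqrt{0.2}$ of each other. For neighbors $\theta,\theta'\in G$, three such steps give $\|\Gamma(z(\theta))-\Gamma(z(\theta'))\|^2\le1.8$. The kernel value is then at least $0.1$, so

$$\|z(\theta)-z(\theta')\|\le16\tau. \tag{8}$$

*Ball growing.* Put $R=\lfloor\epsilon/(32\tau)\rfloor$ and suppose $R\ge1000U$. Starting with $G$, repeatedly choose a remaining point $\theta_0$ and form
$$A_i=\{\theta\text{ remaining}:\|z(\theta)-z(\theta_0)\|\le16\tau i\},\qquad0\le i\le R.$$
By (2), no point of $A_R$ is far from $\theta_0$. A uniform $\theta\in\mathcal G$ has $\mathbb E(\theta_j-\theta_{0,j})^2\ge1/12$ in each coordinate. Hoeffding's inequality thus gives $|A_R|^{1/b}\le e^{-1/288}U$.

Some $i<R$ has $|A_{i+1}|^{1/b}-|A_i|^{1/b}\le U/R\le0.001$. Since $0.999\,e^{1/288}\ge1.002$,

$$|A_i|^{1/b}+1\ge|A_{i+1}|^{1/b}\,(1+1.002/U). \tag{9}$$

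Record $A_i$, delete $A_{i+1}$, and continue until nothing remains. The deleted sets partition $G$. By (8), points in different recorded sets are not neighbors.

*Volume.* Rescale the grid to unit spacing. The sets $A+(-1,1)^b$, for recorded $A$, are disjoint and lie in a cube of side $U+1$. The Brunn–Minkowski inequality, applied to $A+(-\frac12,\frac12)^b$ and a unit cube, gives each of them volume at least $(|A|^{1/b}+1)^b$. Summing and using (9),
$$(U+1)^b\ge|G|\,(1+1.002/U)^b\ge\tfrac12(U+1.002)^b.$$
Bernoulli's inequality now gives $b\le500(U+1)$.

Either this bound holds or $R<1000U$. In both cases,
$$\epsilon/\delta\ge c\min\{k,\ \epsilon/\tau\}.$$
Thus $\tau\ge c\delta$ whenever $\delta\ge C\epsilon/k$. By (5), this holds for $n\le n_3e^{-C\sqrt{\log(1/\epsilon)}}$. ∎

**Encoders without a seed.** For such an encoder, level 2 invariance and (7) allow $G=\mathcal G$. The far parameters $(0,\dots,0)$ and $(1,\dots,1)$ are joined by $L$ neighbor steps. Equations (2) and (8) give $16\tau L\ge\epsilon$. Hence $\tau\ge c\delta$ for every $n\ge k^{1.01}$, as claimed in Section 3.
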